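\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\Ms}{\mathcal M_s}
\newcommand{\Md}{\mathcal M_d}
\newcommand{\E}{\mathbb E}
\newcommand{\Rad}{\mathfrak R}
\newcommand{\Gau}{\mathfrak G}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}

\title{How Much Can Asymmetric Geometry Cost?\\
A Quarter-Power Law for Shared and Dual Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A dense retriever can apply one rank-$r$ projection to its $p$-dimensional query and document embeddings, or it can learn two. Under local isotropic Gaussian noise, Sun et al.\ (2026) find that the second projection less than doubles the estimation variance. Their distribution-free bound only orders the two families. We determine how far that bound can be improved. Within a common Frobenius ball, the dual Rademacher complexity is at most a constant times $(p/r)^{1/4}$ times the shared one on every training set, and this order is attained for every sample size $n\ge p$. No learning algorithm avoids the gap. On an explicit pool of triples, maximizing mean margin to high accuracy takes at least a constant times $\sqrt{p/r}$ as many labels in the dual family as in the shared family, and no finite pool is asymptotically worse. We also locate the source of the gap: on every training set, dual Gaussian complexity equals shared Gaussian complexity plus one second-moment statistic, up to absolute constants. For unit-norm embeddings with independent centered negatives that match the positives in second moment, the expected Rademacher complexities agree within a constant factor once $n\ge p\log^2(2p)$.
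\end{abstract}

\section{Introduction}

A common way to adapt a dense retriever is to freeze its embeddings in $\mathbb R^p$ and train a linear head of rank $r$. A \emph{shared} head sends queries and documents through the same map, so its scoring operator is positive semidefinite (PSD). A \emph{dual} head has one map for each side and can produce any operator of rank at most $r$. Choosing between them requires knowing how much more data the dual head needs.

\citet{sun2026} give two accounts of this cost. Their Theorem~2 assumes isotropic Gaussian noise near a shared operator. The two variances are then proportional to $2pr-r^2$ and $pr-r(r-1)/2$, whose ratio is below two. Their Proposition~1 assumes only bounded training triples. It shows that the shared Rademacher complexity is at most the dual one and gives both the same upper bound. They observe that rescaling the data rules out a uniform additive gap.

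The \emph{ratio} of the complexities is unaffected by rescaling. For general matrix data it can be infinite, since a shared score vanishes on skew-symmetric matrices. A training triple, however, contributes a matrix of rank one, which keeps at least half of its squared Frobenius norm in its symmetric part. This fact and the parameter count both suggest a bounded ratio. We show that the ratio can grow polynomially, and we find the exponent.

We make four contributions. (i) We prove that the largest ratio over training sets of size $n\ge p$ has order $(p/r)^{1/4}$, with no logarithmic loss. (ii) We turn the extremal example into a lower bound against all learners for the mean-margin objective, and show that its order is asymptotically the worst possible over finite pools. (iii) We express the dual Gaussian complexity of each training set, up to constants, through the shared complexity and the leading eigenvalues of one matrix. The Rademacher version has an additional additive term. (iv) We deduce a sharp law in terms of the angle between queries and document differences, and a constant ratio for unit-norm embeddings with independent centered negatives and sufficiently many triples.

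\paragraph{Related Work.}
Rademacher bounds and sample-complexity results for metric and similarity learning are given by \citet{cao2012}, \citet{verma2015}, and \citet{jain2017}; \citet{zhao2026} study low-rank dual-encoder heads. The closest comparison of the shared and dual families on the same data that we know is that of \citet{sun2026}. Their Frobenius-norm argument, combined with the lower bound \eqref{eq:lower} below, would give a ratio of $O(\sqrt{p/r})$.

Our proofs draw on random matrix theory. The worst-case upper bound uses the noncommutative Khintchine inequality \citep{lust1986}. The bound for individual training sets adapts the doubly exponential block decomposition of \citet{latala2018}. It also needs a trace estimate of the kind that \citet{bandeira2016} proved for independent entries. The corresponding norm bound was conjectured for all Gaussian matrices \citep[Conjecture~1.6]{bandeira2021} and fails in that generality \citep{bandeira2023}. We prove the rank-one case that we need as a lemma and claim no priority for it. The statistical reductions follow the classical random-labeling and Assouad methods \citep{tsybakov2009}.

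\section{Operator geometry and complexity}

Throughout, $p\ge2$ and $1\le r\le p$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. Following \citet{sun2026}, let
\[
\Ms(r)=\{M=M^\top\succeq0:\rank M\le r\},\qquad
\Md(r)=\{M:\rank M\le r\}.
\]
A triple consists of a query $X_i$, a positive document $Y_i^+$, and a negative document $Y_i^-$. With $D_i=Y_i^+-Y_i^-$ and $W_i=X_iD_i^\top$, its margin under $M$ is $\ip{M}{W_i}_F$. A \emph{design} is a list $W_1,\ldots,W_n$ of such matrices, not all zero. Write $R=\max_i\norm{W_i}_F$.

For $j\in\{s,d\}$, let $h_j(Z)=\sup\{\ip MZ_F:M\in\mathcal M_j(r),\ \norm M_F\le1\}$, and define
\[
\Rad_j=\frac1n\E\,h_j\Bigl(\sum_i\epsilon_iW_i\Bigr),\qquad
\Gau_j=\frac1n\E\,h_j\Bigl(\sum_ig_iW_i\Bigr),
\]
where the $\epsilon_i$ are independent uniform signs and the $g_i$ are independent standard Gaussians. Thus $\Rad_j$ is the complexity in Proposition~1 of \citet{sun2026} at radius one. The radius cancels from all ratios.

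\paragraph{Retrieval interpretation.}
These complexities govern two statistical problems. In the \emph{operator problem}, we observe $M+n^{-1}\sum_ig_iW_i$ and let $\widehat M_j$ be a Frobenius-nearest point of $\mathcal M_j(r)$. Isotropic noise is the special case in which the design lists all matrix units with a common scale.

In the \emph{labeling problem}, the design is a known pool. A learner receives $N$ independent pairs $(I,\xi)$, where $I$ is uniform on $\{1,\ldots,n\}$ and $\xi\in\{\pm1\}$ reports which document is preferred. The means $f_i=\E[\xi\mid I=i]$ are unknown. With $\overline W_f=n^{-1}\sum_if_iW_i$, the minimax shortfall in mean margin is
\[
\mathcal E_j(N)=\inf_{\widehat M}\sup_{f\in[-1,1]^n}
\E\bigl[h_j(\overline W_f)-\ip{\widehat M}{\overline W_f}_F\bigr].
\]
The infimum covers all learners, possibly randomized, with $\widehat M\in\mathcal M_j(r)$ and $\norm{\widehat M}_F\le1$. If $R\le1$, this is also the minimax excess triplet hinge loss.

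\begin{proposition}[Complexity as estimation cost]\label{prop:cost}
For every design and $j\in\{s,d\}$,
\begin{gather}
\sup_{M\in\Ms(r)}\E\norm{\widehat M_j-M}_F^2\asymp
\sup_{M\in\mathcal M_j(r)}\E\norm{\widehat M_j-M}_F^2\asymp\Gau_j^2,
\label{eq:risk}\\
\tfrac14\sqrt n\,\Gau_j\le\liminf_{N\to\infty}\sqrt N\,\mathcal E_j(N)
\le\limsup_{N\to\infty}\sqrt N\,\mathcal E_j(N)\le2\sqrt n\,\Gau_j.
\label{eq:minimax}
\end{gather}
\end{proposition}

Up to constants, $(\Gau_d/\Gau_s)^2$ is therefore the ratio of worst-case operator risks, even when the target is shared. It is also the ratio of label requirements at high accuracy. The proof, in Appendix~\ref{app:cost}, uses standard arguments.

\section{The quarter-power law}

\begin{theorem}[Worst-case cost of dual projections]\label{thm:quarter}
Let $q=\max\{1,\min(n,p)/r\}$. Every design of size $n$ satisfies
\[
\Rad_s\le\Rad_d\le Cq^{1/4}\Rad_s,\qquad
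\Gau_s\le\Gau_d\le Cq^{1/4}\Gau_s.
\]
For all $n,p,r$, some design with $\norm{X_i}_2=\norm{D_i}_2=1$ has $\Rad_d\ge cq^{1/4}\Rad_s$.
\end{theorem}

The extremal designs come from one construction. Fix $m$ with $r\le m\le p-r$ and $t\in(0,1]$. Regard $\mathbb R^m$ as a subspace of $\mathbb R^p$, and let $e_1,\ldots,e_r$ be orthonormal vectors perpendicular to it. The pool $\mathcal H(m,t)$ contains the pairs
\[
X=\frac{a+te_\ell}{\sqrt{1+t^2}},\qquad
D=\frac{a-te_\ell}{\sqrt{1+t^2}},\qquad
a\in\{\pm m^{-1/2}\}^m,\quad 1\le\ell\le r.
\]
They arise from the unit-norm documents $Y^\pm=(\sqrt3\,z\pm D)/2$, where $z\perp D$ is any unit vector. Expanding the product gives
\begin{equation}
(1+t^2)XD^\top=aa^\top-t^2e_\ell e_\ell^\top+t(e_\ell a^\top-ae_\ell^\top).
\label{eq:pool}
\end{equation}
The first term is large, but its noise is spread over $m$ dimensions, and a rank-$r$ score captures a share of order $\sqrt{r/m}$. The second has size $t^2$. The third has size $t$, is captured up to a constant by a rank-$r$ dual score, and is invisible to shared scores. The resulting ratio is about $t/(\sqrt{r/m}+t^2)$, which peaks at $t=(r/m)^{1/4}$. Appendix~\ref{app:quarter} makes this calculation precise and proves that no design does better.

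\subsection{A lower bound for every learner}

A large complexity could reflect a weakness of empirical risk minimization. The next result excludes this possibility at finite sample sizes.

\begin{theorem}[Label-complexity separation]\label{thm:labels}
Let $p\ge2r$, $m=p-r$, and $t=(r/m)^{1/4}$. On $\mathcal H(m,t)$, for every $N\ge pr$,
\[
\mathcal E_s(N)\le C\,\frac{(r/p)^{1/2}}{\sqrt N},\qquad
\mathcal E_d(N)\ge c\,\frac{(r/p)^{1/4}}{\sqrt N}.
\]
The lower bound persists if the learner may output any matrix of Frobenius norm at most one. Conversely, every finite pool satisfies
$\limsup_{N\to\infty}\mathcal E_d(N)/\mathcal E_s(N)\le C(p/r)^{1/4}$.
\end{theorem}

For sufficiently small $\varepsilon$, this pool requires at least $c\sqrt{r/p}\,\varepsilon^{-2}$ labels to come within $\varepsilon$ of the best dual score. Coming within $\varepsilon$ of the best shared score takes at most $C(r/p)\varepsilon^{-2}$. Thus a family with fewer than twice as many parameters can need order $\sqrt{p/r}$ times as many labels. Appendix~\ref{app:labels} contains the proof.

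\subsection{The cost on a given training set}

We next identify the designs on which dual projections are expensive. Define
\[
V=\sum_i\bigl(\norm{D_i}_2^2X_iX_i^\top+\norm{X_i}_2^2D_iD_i^\top\bigr),
\qquad v_k^2=\sum_{l\le k}\lambda_l(V),
\]
with eigenvalues in decreasing order. Computing $v_r$ does not require knowing which document in each triple is relevant.

\begin{theorem}[Dual complexity of an arbitrary design]\label{thm:design}
Every design satisfies
\[
\Gau_d\asymp\Gau_s+\frac{v_r}{n}
\]
and
\[
c\Bigl(\Rad_s+\frac{v_r}n\Bigr)\le\Rad_d\le
C\Bigl(\Rad_s+\frac{v_r}n+\frac{R\sqrt r\log(2p/r)}n\Bigr).
\]
\end{theorem}

The statistic $v_r$ does not determine either Gaussian complexity by itself. For the $p$ diagonal matrix units and $r=1$, both exceed $v_1/n$ by a factor of order $\sqrt{\log p}$. The theorem says that whenever the dual family incurs such an excess, the shared family incurs it too. Appendices~\ref{app:trace} and~\ref{app:design} give the proof.

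\begin{corollary}[Angle law]\label{cor:angle}
Let $0<\vartheta\le\pi/2$. Over designs of all sizes with
$|\ip{X_i}{D_i}|\le\cos\vartheta\,\norm{X_i}_2\norm{D_i}_2$ for every $i$,
\[
\sup\frac{\Gau_d}{\Gau_s}\asymp\min\bigl\{\vartheta^{-1},(p/r)^{1/4}\bigr\}.
\]
\end{corollary}

A large ratio therefore needs some document differences that are nearly collinear with their queries. Independent negatives also keep the ratio bounded.

\begin{corollary}[Independent negatives]\label{cor:negatives}
Draw $n\ge p\log^2(2p)$ independent copies of a triple of unit vectors $(X,Y^+,Y^-)$. Suppose that $Y^-$ is centered, is independent of $(X,Y^+)$, and has the same second-moment matrix as $Y^+$. Then $\E\Rad_s\le\E\Rad_d\le C\,\E\Rad_s$.
\end{corollary}

This covers the two-view retrieval model of \citet{sun2026} when embeddings have unit norm. The query and document covariances may be unequal and arbitrarily ill-conditioned. Both corollaries are proved in Appendix~\ref{app:corollaries}.

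\section{Discussion and future directions}

Our example lies outside the isotropic model of \citet{sun2026} and does not contradict their local theorem. It shows that their constant variance ratio has no distribution-free extension. Corollary~\ref{cor:negatives} gives a sampling scheme under which a constant complexity ratio does hold. We have run no experiments and do not know whether mined negatives in practice approach the worst case.

The results concern bilinear scores, operator risk, and mean margin. They compare risks maximized over targets or labelings, and do not address a single fixed target or NDCG. We have not optimized the constants, and we do not determine whether the additive term in the Rademacher half of Theorem~\ref{thm:design} is needed.

\section{Conclusion}

On training sets with at least $p$ triples, separating the query and document projections can multiply Rademacher complexity by order $(p/r)^{1/4}$, and by no more. For mean-margin learning on finite pools at high accuracy, the worst-case cost in labels is a factor of order $\sqrt{p/r}$. For Gaussian complexity, comparing $v_r/n$ with the shared complexity determines the cost on a particular design up to constants.

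\section*{AI Use Statement}
An AI system produced this paper, including its proofs. They have not been independently reviewed or formally verified.

\begin{thebibliography}{99}
\bibitem[Bandeira and Boedihardjo(2021)]{bandeira2021}
A.~S. Bandeira and M.~T. Boedihardjo. The spectral norm of Gaussian matrices with correlated entries. arXiv:2104.02662, 2021.
\bibitem[Bandeira et al.(2023)]{bandeira2023}
A.~S. Bandeira, M.~T. Boedihardjo, and R.~van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.}, 234, 2023.
\bibitem[Bandeira and van Handel(2016)]{bandeira2016}
A.~S. Bandeira and R.~van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.}, 44, 2016.
\bibitem[Cao et al.(2012)]{cao2012}
Q.~Cao, Z.-C. Guo, and Y.~Ying. Generalization bounds for metric and similarity learning. arXiv:1207.5437, 2012.
\bibitem[Jain et al.(2017)]{jain2017}
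L.~Jain, B.~Mason, and R.~Nowak. Learning low-dimensional metrics. arXiv:1709.06171, 2017.
\bibitem[Lata{\l}a et al.(2018)]{latala2018}
R.~Lata{\l}a, R.~van Handel, and P.~Youssef. The dimension-free structure of nonhomogeneous random matrices. \emph{Invent. Math.}, 214, 2018.
\bibitem[Lust-Piquard(1986)]{lust1986}
F.~Lust-Piquard. In\'egalit\'es de Khintchine dans $C_p$ ($1<p<\infty$). \emph{C. R. Acad. Sci. Paris}, 303, 1986.
\bibitem[Sun et al.(2026)]{sun2026}
M.~Sun, Y.~Yuan, J.~Huang, and R.~Han. When does dense retrieval need asymmetric geometry? A bias--variance theory of shared and dual projections. arXiv:2609.32488, 2026.
\bibitem[Talagrand(2014)]{talagrand2014}
M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.
\bibitem[Tropp(2015)]{tropp2015}
J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8, 2015.
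\bibitem[Tsybakov(2009)]{tsybakov2009}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Verma and Branson(2015)]{verma2015}
N.~Verma and K.~Branson. Sample complexity of learning Mahalanobis distance metrics. arXiv:1505.02729, 2015.
\bibitem[Zhao and Li(2026)]{zhao2026}
Z.~Zhao and S.~Li. Low-interaction-rank learning: Unifying multiplicative dual-encoder heads. arXiv:2608.11661, 2026.
\end{thebibliography}

\appendix
\section*{Appendix}

We write $\norm\cdot$ for the spectral norm, $\norm\cdot_{S_k}$ for a Schatten norm, and $P^\perp=I-P$ for an orthogonal projection $P$. The norm
\[
\norm Z_{(r)}=\Bigl(\sum_{k\le r}\sigma_k(Z)^2\Bigr)^{1/2}=\max_{\rank P\le r}\norm{ZP}_F
\]
is orthogonally invariant. Von Neumann's inequality gives $h_d(Z)=\norm Z_{(r)}$ and $h_s(Z)=\norm{(\sym Z)_+}_{(r)}$, where $\sym Z=(Z+Z^\top)/2$ and the subscript $+$ denotes the positive part. If $Z$ and $-Z$ have the same law, then
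\begin{equation}
\tfrac12\E\norm{\sym Z}_{(r)}\le\E h_s(Z)\le\E\norm{\sym Z}_{(r)}.
\label{eq:sym}
\end{equation}
We use the following published inequalities. In each, the $\zeta_i$ are either independent signs or independent standard Gaussians.
\begin{itemize}
\item \emph{Khintchine--Kahane.} In any norm, the $L^1$ and $L^2$ norms of $\sum_i\zeta_iZ_i$ agree within an absolute factor.
\item \emph{Noncommutative Khintchine} \citep{lust1986}.
$\E\norm{\sum_i\zeta_iZ_i}_{S_6}\le C\bigl[\tr\bigl(\sum_i(Z_iZ_i^\top+Z_i^\top Z_i)\bigr)^3\bigr]^{1/6}$.
\item \emph{Sudakov minoration} \citep[Chapters~2 and~5]{talagrand2014}. If $t_1,\ldots,t_K$ have pairwise Euclidean distances at least $s$, then $\E\max_j\ip g{t_j}\ge cs\sqrt{\log K}$. If also $\norm{t_j}_\infty\le b$ for all $j$, then $\E\max_j\ip\epsilon{t_j}\ge c\min\{s\sqrt{\log K},s^2/b\}$.
\item \emph{Matrix Chernoff} \citep[Chapter~5]{tropp2015}. A sum $Z$ of independent PSD $p\times p$ matrices, each of norm at most $b$, has $\E\norm Z\le2\norm{\E Z}+b\log p$.
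\end{itemize}

\section{Proof of the Estimation-Cost Proposition}\label{app:cost}

\begin{proof}[Proof of Proposition~\ref{prop:cost}]
Let $Z=n^{-1}\sum_ig_iW_i$. Each family is a closed cone, so $\norm{\widehat M_j}_F=h_j(Z)$ when $M=0$. The risk there is at least $\Gau_j^2$. For any $M\in\mathcal M_j(r)$, the nearest-point property gives
$\norm{\widehat M_j-M}_F^2\le2\ip Z{\widehat M_j-M}_F$.
The difference has rank at most $2r$ and is symmetric if $j=s$. Its norm is therefore at most $2\sqrt2\norm Z_{(r)}$ for $j=d$ and $2\sqrt2\norm{\sym Z}_{(r)}$ for $j=s$. Khintchine--Kahane and \eqref{eq:sym} prove \eqref{eq:risk}.

For the labeling problem, put $Q_N=\sum_{k\le N}\epsilon_kW_{I_k}$. The central limit theorem and bounded second moments give
\begin{equation}
N^{-1/2}\,\E h_j(Q_N)\longrightarrow\sqrt n\,\Gau_j.
\label{eq:clt}
\end{equation}
Consider the learner that maximizes $\ip M{\widehat W}_F$, where $\widehat W=N^{-1}\sum_k\xi_kW_{I_k}$. Its expected shortfall is at most $\E h_j(\widehat W-\overline W_f)$. Symmetrization yields
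\begin{equation}
\mathcal E_j(N)\le\frac2N\,\E h_j(Q_N),
\label{eq:erm}
\end{equation}
and hence the upper bound in \eqref{eq:minimax}.

For the lower bound, let $L=\lceil4N/n\rceil$. Draw independent signs $\tau_{il}$ for $i\le n$ and $l\le L$, and set $f_i=L^{-1}\sum_l\tau_{il}$. A sample can be generated by choosing $(i,l)$ uniformly and reporting $(i,\tau_{il})$. Reveal $l$ as well, which can only help the learner. The posterior mean of $\overline W_f$ is then $(nL)^{-1}\sum\tau_{il}W_i$, summed over the distinct observed pairs. By Jensen's inequality, adding independently signed terms for the repeated pairs cannot decrease the expectation of $h_j$. Hence
\[
\mathcal E_j(N)\ge\frac1{nL}\Bigl[\E h_j\Bigl(\sum_{i,l}\tau_{il}W_i\Bigr)-\E h_j(Q_N)\Bigr].
\]
By the central limit theorem, the bracket is asymptotic to $(\sqrt{4N}-\sqrt N)\sqrt n\,\Gau_j$. Since $nL\sim4N$, this completes the proof.
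\end{proof}

\section{Complete Proof of the Quarter-Power Law}\label{app:quarter}

Write $Q=\sum_i\zeta_iW_i$, $H=\sym Q$, and $H_i=\sym W_i$. Note that $V=\sum_i(W_iW_i^\top+W_i^\top W_i)$. Let $U=\sum_iH_i^2$ and $u_k^2=\sum_{l\le k}\lambda_l(U)$. For any projection $P$,
\[
\E\norm{HP}_F^2=\tr(PU),\qquad
\E\norm{QP}_F^2+\E\norm{Q^\top P}_F^2=\tr(PV).
\]
Taking leading eigenprojections and applying Khintchine--Kahane gives
\begin{equation}
\E\norm H_{(r)}\ge cu_r,\qquad \E\norm Q_{(r)}\ge cv_r.
\label{eq:lower}
\end{equation}

\subsection{The upper bound}

\begin{lemma}[Variance comparison]\label{lem:variance}
For every $k\le p$, $v_k^2\le4u_k\sqrt{\tr U}$. Under the angle condition of Corollary~\ref{cor:angle}, $V\preceq2U/\sin^2(\vartheta/2)$.
\end{lemma}

\begin{proof}
Discard zero terms. Write $W_i=\pm\omega_ix_iy_i^\top$, where $\omega_i>0$ and the unit vectors $x_i,y_i$ make an angle $\vartheta_i\le\pi/2$. The vectors $a_i=\sqrt{\omega_i}(x_i+y_i)/2$ and $b_i=\sqrt{\omega_i}(x_i-y_i)/2$ are orthogonal. They satisfy $\norm{a_i}_2^2+\norm{b_i}_2^2=\omega_i$ and $H_i=\pm(a_ia_i^\top-b_ib_i^\top)$. Consequently,
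\[
V=2\sum_i\omega_i(a_ia_i^\top+b_ib_i^\top),\qquad
H_i^2=\norm{a_i}_2^2a_ia_i^\top+\norm{b_i}_2^2b_ib_i^\top.
\]
For any projection $P$,
\[
\bigl(\norm{Pa_i}_2^2+\norm{Pb_i}_2^2\bigr)^2
\le2\bigl(\norm{Pa_i}_2^4+\norm{Pb_i}_2^4\bigr)\le2\tr(PH_i^2).
\]
The case $P=I$ reads $\omega_i^2\le2\tr H_i^2$. Cauchy--Schwarz over $i$ now gives $\tr(PV)\le4\sqrt{\tr U\,\tr(PU)}$. Maximizing over projections of rank $k$ proves the first claim. The second follows from $\norm{a_i}_2^2\ge\norm{b_i}_2^2=\omega_i\sin^2(\vartheta_i/2)$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:quarter}]
The shared complexities are at most the dual ones by inclusion. Since $\rank U\le\min(2n,p)$, we have $\tr U\le2qu_r^2$. For $k\ge r$ we also have $u_k^2\le(k/r)u_r^2$. Lemma~\ref{lem:variance} gives
\begin{equation}
k\lambda_k(V)\le v_k^2\le6\sqrt{qk/r}\;u_r^2\qquad(r\le k\le p).
\label{eq:decay}
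\end{equation}
Let $P$ project onto the $r$ leading eigenvectors of $V$, and put $Q'=P^\perp QP^\perp$. Then $Q-Q'=PQ+P^\perp QP$, so
\begin{equation}
\E\norm{Q-Q'}_F\le2v_r.
\label{eq:split}
\end{equation}
By \eqref{eq:decay}, this is at most $Cq^{1/4}u_r$. The analogue of $V$ for $Q'$ is dominated by $P^\perp VP^\perp$. H\"older's inequality, noncommutative Khintchine, and \eqref{eq:decay} yield
\[
\E\norm{Q'}_{(r)}\le r^{1/3}\,\E\norm{Q'}_{S_6}
\le Cr^{1/3}(q/r)^{1/4}u_r\Bigl(\sum_{k>r}k^{-3/2}\Bigr)^{1/6}
\le Cq^{1/4}u_r.
\]
Combine these bounds with \eqref{eq:lower} and \eqref{eq:sym}. The argument applies to both kinds of multiplier.
\end{proof}

\subsection{The extremal designs}

\begin{lemma}\label{lem:pool}
Let $W_1,\ldots,W_N$ be independent uniform draws from $\mathcal H(m,t)$, with $N\ge m$ and $t\ge(r/m)^{1/4}$. Put $Q_N=\sum_k\epsilon_kW_k$. Then $\E_\epsilon h_d(Q_N)\ge ct\sqrt N$ for every draw, whereas $\E h_s(Q_N)\le Ct^2\sqrt N$.
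\end{lemma}

\begin{proof}
Restrict $Q_N$ to the span of $e_1,\ldots,e_r$ and use \eqref{eq:pool}. This gives
$h_d(Q_N)\ge\frac t2\norm{\sum_k\epsilon_ka_ke_{\ell_k}^\top}_F$.
The last norm has second moment $N$ over the signs, so Khintchine--Kahane proves the first claim. For the second,
\[
h_s(Q_N)\le\sqrt r\,\Bigl\|\sum_k\epsilon_ka_ka_k^\top\Bigr\|
+t^2\Bigl\|\sum_k\epsilon_ke_{\ell_k}e_{\ell_k}^\top\Bigr\|_F.
\]
The last term has mean at most $t^2\sqrt N$. For a fixed unit vector $x$, the variables $m\epsilon_k\ip{a_k}x^2$ are independent, centered, and subexponential with an absolute constant. Bernstein's inequality and a union bound over a $1/4$-net of size at most $9^m$ give
\[
\E\Bigl\|\sum_k\epsilon_ka_ka_k^\top\Bigr\|\le C\,\frac{\sqrt{Nm}+m}m\le C\sqrt{N/m}.
\]
Finally, $\sqrt{r/m}\le t^2$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:quarter}]
If $q\le2$, any design of unit vectors suffices. Otherwise take $m=\min(n,p)-r\ge qr/2$ and $t=(r/m)^{1/4}$. By Lemma~\ref{lem:pool} with $N=n$, some draw has $\Rad_s\le Ct^2/\sqrt n$ and $\Rad_d\ge ct/\sqrt n$. Its ratio is at least $c/t\ge cq^{1/4}$.
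\end{proof}

\section{Proof of the Label-Complexity Separation}\label{app:labels}

\begin{proof}[Proof of Theorem~\ref{thm:labels}]
The bound on $\mathcal E_s$ follows from \eqref{eq:erm} and Lemma~\ref{lem:pool}. The converse statement follows from \eqref{eq:minimax} and Theorem~\ref{thm:quarter}.

To bound $\mathcal E_d$ from below, draw $\tau_1,\ldots,\tau_r$ independently and uniformly from $\{\pm1\}^m$. Use the label means
\[
f(a,\ell)=\gamma\sin\ip{\tau_\ell}a,\qquad \gamma=\tfrac18\sqrt{mr/N}\le\tfrac18.
\]
Independence of the coordinates of $a$ gives $\E_a[a\sin\ip{\tau_\ell}a]=\kappa\tau_\ell/m$, where
\[
\kappa=\sqrt m\,\sin(m^{-1/2})\cos^{m-1}(m^{-1/2})\ge\tfrac12\sin1.
\]
Because $f$ is odd in $a$, the first two terms of \eqref{eq:pool} average to zero. Hence
\[
\overline W_f=\alpha(T^\top-T),\qquad T=\sum_\ell\tau_\ell e_\ell^\top,\qquad
\alpha=\frac{t\gamma\kappa}{(1+t^2)mr}.
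\]
The matrix $-T/\sqrt{mr}$ is feasible and $\ip T{T^\top}_F=0$. Therefore $h_d(\overline W_f)\ge\alpha\sqrt{mr}$.

Flipping one sign $\tau_{\ell j}$ changes $f$ by at most $2\gamma/\sqrt m$, and only on a fraction $1/r$ of the pool. Sign variables with means $b,b'\in[-1/8,1/8]$ have Kullback--Leibler divergence at most $(b-b')^2/(1-b'^2)\le2(b-b')^2$. The two sample laws thus have divergence at most $8N\gamma^2/(mr)=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. This remains true after averaging over the other signs.

Let $\widehat\tau_{\ell j}$ be the posterior mean of $\tau_{\ell j}$. The distance between the two averaged laws equals $\E|\widehat\tau_{\ell j}|$, so $\E\widehat\tau_{\ell j}^2\le1/4$. Every learner with $\norm{\widehat M}_F\le1$ consequently satisfies
\[
\E\ip{\widehat M}{\overline W_f}_F
\le\E\bigl\|\E[\overline W_f\mid\text{data}]\bigr\|_F
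\le\sqrt2\,\alpha\Bigl(\sum_{\ell,j}\E\widehat\tau_{\ell j}^2\Bigr)^{1/2}
\le\alpha\sqrt{mr/2}.
\]
Its average shortfall is at least $(1-2^{-1/2})\alpha\sqrt{mr}\ge ct/\sqrt N$.
\end{proof}

\section{A Trace Estimate for Rank-One Noise}\label{app:trace}

\begin{lemma}\label{lem:trace}
Let $B=\sum_jg_jB_j$, where the $B_j\in\mathbb R^{d\times d}$ have rank at most one and $\sum_j(B_jB_j^\top+B_j^\top B_j)\preceq I$. Suppose $\sum_j(x^\top B_jy)^2\le\sigma_*^2\le1$ for all unit $x,y$. Then, for every $\theta>0$,
\[
\E\sum_{k\le d}e^{\theta\sigma_k(B)}\le Cd\exp(C\theta+C\theta^2\sigma_*^2).
\]
\end{lemma}

\begin{proof}
By monotonicity we may assume $\theta\in\{1,2,4,\ldots\}$. Discard zero coefficients, and set
$A_j=\left[\begin{smallmatrix}0&B_j\\B_j^\top&0\end{smallmatrix}\right]$ and $A=\sum_jg_jA_j$.
Then $A_j^2=\mu_jP_j$ for a projection $P_j$ of rank two, and $\sum_j\mu_jP_j\preceq I$. Append indices with $A_j=0$ and $\rank P_j=1$ so that $\sum_j\mu_jP_j=I$. All indices now satisfy $A_j=P_jA_jP_j$ and $\norm{A_j}^2\le\mu_j$, and $\sum_j\mu_j\le2d$.

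Put $\psi_i(s)=\tr(P_ie^{sA})$. For every matrix $Z$,
\begin{equation}
0\preceq A_je^{sA}A_j\preceq\mu_j\psi_j(s)P_j,\qquad
\Bigl(\sum_j[\tr(A_jZ)]^2\Bigr)^{1/2}\le\sigma_*\norm Z_{S_1}.
\label{eq:twofacts}
\end{equation}
The first bound uses $\norm{P_je^{sA}P_j}\le\psi_j(s)$. The second follows from the hypothesis when $Z$ has rank one, and then from a singular value decomposition.

\emph{The potential.}
Let $\phi(s)=(1+s)^{-3/2}$. For $\beta\in\{1,2,4,\ldots,\theta\}$, define the following functions of $g$:
\[
F_{i\beta}=\Bigl(\frac{\psi_i(\beta)}{\phi(\beta)}\Bigr)^{\theta/\beta},\qquad
\Psi=\sum_{i,\beta}\mu_iF_{i\beta},\qquad
z_i=\max_\beta F_{i\beta}^{1/\theta}.
\]
Then $\sum_i\mu_iz_i^\theta\le\Psi$. Since $\psi_i$ is log-convex and $\psi_i(0)\le2$, interpolation between consecutive points of $\{0,1,2,4,\ldots,\theta\}$ gives
\begin{equation}
\psi_i(s)\le6\phi(s)z_i^s\qquad(0\le s\le\theta).
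\label{eq:envelope}
\end{equation}
For convolution on $[0,\infty)$ and $\beta\ge1$, we have
\begin{equation}
(\phi*\phi)(\beta)\le C\phi(\beta),\qquad
(\sqrt\phi*\sqrt\phi)(\beta)+(\sqrt\phi*\phi*\sqrt\phi)(\beta)\le C\beta\phi(\beta).
\label{eq:conv}
\end{equation}
Indeed, a beta integral gives $(\sqrt\phi*\sqrt\phi)(s)\le Cs^{-1/2}$ for all $s>0$. The other two bounds follow by splitting the integral at $\beta/2$ and using $\int\phi=2$ and $\beta\phi(\beta)\asymp\beta^{-1/2}$.

With $\Delta$ denoting the Laplacian in $g$, we claim that pointwise
\begin{equation}
\Delta\Psi\le C(\theta+\theta^2\sigma_*^2)\Psi.
\label{eq:laplace}
\end{equation}

\emph{The scale $\beta=\theta$.}
Here $\sum_i\mu_iF_{i\theta}=\tr e^{\theta A}/\phi(\theta)$. By \eqref{eq:twofacts}--\eqref{eq:conv}, its Laplacian is
\[
\frac\theta{\phi(\theta)}\sum_j\int_0^\theta\tr\bigl(A_je^{sA}A_je^{(\theta-s)A}\bigr)\,ds
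\le\frac\theta{\phi(\theta)}\sum_j\mu_j(\psi_j*\psi_j)(\theta)\le C\theta\Psi.
\]

\emph{A scale $\beta\le\theta/2$.}
Put $m=\theta/\beta\ge2$ and $w_i=F_{i\beta}+2^{-m}z_i^\theta$. The chain rule gives
\begin{equation}
\Delta F_{i\beta}=\frac m{\phi(\beta)}F_{i\beta}^{1-1/m}\Delta\psi_i(\beta)
+\frac{m(m-1)}{\phi(\beta)^2}F_{i\beta}^{1-2/m}\norm{\nabla\psi_i(\beta)}_2^2.
\label{eq:chain}
\end{equation}
Separating the cases $b\le2^ma$ and $b>2^ma$ shows that
\begin{equation}
a^{1-k/m}b^{k/m}\le4(a+2^{-m}b)\qquad(a,b>0,\ k=1,2).
\label{eq:young}
\end{equation}

For the gradient term, $\partial_j\psi_i(\beta)=\tr(A_jZ)$ with $Z=\int_0^\beta e^{sA}P_ie^{(\beta-s)A}\,ds$. Because $2\beta\le\theta$, \eqref{eq:envelope} applies and gives
\[
\norm Z_{S_1}\le\int_0^\beta\sqrt{\psi_i(2s)\psi_i(2\beta-2s)}\,ds\le C\beta\phi(\beta)z_i^\beta.
\]
By \eqref{eq:twofacts} and \eqref{eq:young}, the second term of \eqref{eq:chain} is at most $C\theta^2\sigma_*^2w_i$.

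For the first term, let $K_{ij}(s)=\norm{P_ie^{sA}P_j}_F$. This kernel is symmetric in $i,j$, and $\sum_j\mu_jK_{ij}(s)^2=\psi_i(2s)$. The following integrals run over nonnegative $s_1,s_2,s_3$ with sum $\beta$, against $ds_1\,ds_2$. Duhamel's formula and \eqref{eq:twofacts} give
\begin{align*}
\Delta\psi_i(\beta)&=2\sum_j\int\tr\bigl(P_ie^{s_1A}A_je^{s_2A}A_je^{s_3A}P_i\bigr)\\
&\le C\sum_j\mu_j\int\phi(s_2)z_j^{s_2}K_{ij}(s_1)K_{ij}(s_3).
\end{align*}
With $z=\max(z_i,z_j)$, we have $z_j^{s_2}\le z^\beta z^{-s_1-s_3}$. Thus \eqref{eq:young} yields
\[
F_{i\beta}^{1-1/m}z_j^{s_2}\le4(F_{i\beta}+2^{-m}z^\theta)z^{-s_1-s_3}
\le4\bigl(w_iz_i^{-s_1-s_3}+w_jz_j^{-s_1-s_3}\bigr).
\]
After multiplication by $\mu_i\mu_jK_{ij}(s_1)K_{ij}(s_3)$ and summation over $i,j$, the last two terms contribute equally. Cauchy--Schwarz in $j$, followed by \eqref{eq:envelope} and \eqref{eq:conv}, gives
\begin{align*}
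\sum_i\mu_iF_{i\beta}^{1-1/m}\Delta\psi_i(\beta)
&\le C\sum_i\mu_iw_i\int\phi(s_2)z_i^{-s_1-s_3}\sqrt{\psi_i(2s_1)\psi_i(2s_3)}\\
&\le C\beta\phi(\beta)\sum_i\mu_iw_i.
\end{align*}
Scale $\beta$ therefore contributes at most $C(\theta+\theta^2\sigma_*^2)\sum_i\mu_iw_i$ to $\Delta\Psi$. The exponents $m$ are distinct powers of two, so the sums $\sum_i\mu_iw_i$ add up to at most $2\Psi$ over all scales. This proves \eqref{eq:laplace}.

\emph{Integration.}
The function $\Psi$ is smooth, and it and its derivatives grow at most exponentially. Hence $\frac d{dt}\E\Psi(\sqrt t\,g)=\frac12\E(\Delta\Psi)(\sqrt t\,g)$. Gr\"onwall's inequality gives $\E\Psi(g)\le\Psi(0)\exp(C\theta+C\theta^2\sigma_*^2)$. Finally, $\Psi(0)\le2d\,\theta\,6^\theta$ and $\sum_ke^{\theta\sigma_k(B)}\le\tr e^{\theta A}\le\Psi(g)$.
\end{proof}

\section{Proof of the Comparison for an Arbitrary Design}\label{app:design}

The lower bounds in Theorem~\ref{thm:design} follow from inclusion and \eqref{eq:lower}. For the upper bounds, fix the multiplier type $\zeta$, let $H=\sum_i\zeta_iH_i$, and define
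\[
\Lambda=1+\frac{\E\norm H_{(r)}}{\sqrt r}+
\begin{cases}0&\text{for Gaussians},\\ R\log(2p/r)&\text{for signs}.\end{cases}
\]
In this section $Q=\sum_ig_iW_i$ is always Gaussian. It suffices to prove that
\begin{equation}
V\preceq I\quad\Longrightarrow\quad\E\norm Q_{(r)}\le C\sqrt r\,\Lambda.
\label{eq:goal}
\end{equation}
Indeed, \eqref{eq:split} lets us replace $W_i$ by $P^\perp W_iP^\perp$ at cost $2v_r$. This compression preserves rank at most one and does not increase $R$ or $\norm H_{(r)}$. It leaves $V\preceq(v_r^2/r)I$, with the original value of $v_r$. Rescaling and applying \eqref{eq:goal} and \eqref{eq:sym} then proves both upper bounds, since $\Rad_d\le\sqrt{\pi/2}\,\Gau_d$ by Jensen's inequality. Assume $V\preceq I$ from now on.

\subsection{Shared complexity limits the number of noisy directions}

\begin{lemma}\label{lem:subspace}
For each integer $k\ge2$, there is a subspace $L_k$ of dimension at most $rk$ such that
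$\sum_i(x^\top W_iy)^2\le C\Lambda^2/\log k$ for all unit $x,y\perp L_k$.
\end{lemma}

\begin{proof}
If $rk\ge p$, take $L_k=\mathbb R^p$. Otherwise choose orthonormal vectors $x_1,\ldots,x_{rk}$ successively, each maximizing $\nu(x)=\sum_i(x^\top W_ix)^2$ among unit vectors orthogonal to its predecessors. Let $L_k$ be their span and $s^2=\nu(x_{rk})$. Then $\nu(x_j)\ge s^2$ for all $j$, and $\nu\le s^2$ on the unit sphere of $L_k^\perp$.

We first show that $s^2\log k\le C\Lambda^2$. This is immediate if $s^2\le k^{-1/2}$, so assume otherwise. Put $t_j=(x_j^\top W_ix_j)_{i\le n}$. Bessel's inequality gives $\sum_l|t_{li}|\le\norm{X_i}_2\norm{D_i}_2$, and therefore
\[
\sum_l|\ip{t_j}{t_l}|
\le\sum_i\norm{X_i}_2\norm{D_i}_2\,|\ip{x_j}{X_i}\ip{x_j}{D_i}|
\le\tfrac12x_j^\top Vx_j\le\tfrac12.
\]
If $\norm{t_j-t_l}_2<s$, then $\ip{t_j}{t_l}>s^2/2$. Each $j$ thus has at most $s^{-2}$ such indices $l$, counting itself. Any $k$ of the vectors $t_j$ consequently contain an $s$-separated subset of size at least $ks^2\ge\sqrt k$.

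Split the $rk$ indices into $r$ groups of size $k$. In each group, select an index maximizing $x_j^\top Hx_j=\ip\zeta{t_j}$. The selected vectors are orthonormal, so the maxima sum to at most $\sqrt r\,\norm H_{(r)}$. For Gaussians, Sudakov minoration in each group gives $s\sqrt{\log k}\le C\Lambda$. For signs, it gives either the same bound or $s^2\le CR\Lambda$. The latter also suffices, because $R\log k\le\Lambda$.

Now let $x,y\perp L_k$ be unit vectors. We may assume that they span a plane, with orthonormal basis $z_1,z_2$. Polarization along $(z_1\pm z_2)/\sqrt2$ gives $\sum_i(z_a^\top H_iz_b)^2\le s^2$ for $a,b\in\{1,2\}$. The compression $W_i'$ of $W_i$ to this plane has rank at most one, so
\[
2\norm{\sym W_i'}_F^2=\norm{W_i'}_F^2+(\tr W_i')^2\ge\norm{W_i'}_F^2.
\]
It follows that $\sum_i(x^\top W_iy)^2\le\sum_i\norm{W_i'}_F^2\le8s^2$.
\end{proof}

\subsection{Block decomposition}

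\begin{proof}[Proof of \eqref{eq:goal}]
Let $\mathcal S(Z)=\sum_i(W_iZW_i^\top+W_i^\top ZW_i)$. For $Z\succeq0$, we have $\tr\mathcal S(Z)=\tr(VZ)\le\tr Z$. Set $k_l=2^{4^l}$ and $\Pi_0=0$. Let $\Pi_{l+1}$ project onto the span of the range of $\Pi_l$, the space $L_{k_l}$, and the eigenvectors of $\mathcal S(\Pi_l)$ with eigenvalue above $k_l^{-2}$. If $\rank\Pi_l\le rk_l$, there are at most $rk_l^3$ such eigenvalues. Since $2k+k^3\le k^4$ for $k\ge2$, induction gives
\begin{equation}
\rank\Pi_l\le rk_l,\qquad
\Pi_{l+1}^\perp\mathcal S(\Pi_l)\Pi_{l+1}^\perp\preceq k_l^{-2}I.
\label{eq:flag}
\end{equation}
Eventually $\Pi_l=I$. Put $P_0=0$ and $P_l=\Pi_l-\Pi_{l-1}$ for $l\ge1$. Then $Q=T+F+\widetilde F$, where
\[
T=\sum_{|l-l'|\le1}P_lQP_{l'},\qquad
F=\sum_l\Pi_{l+1}^\perp QP_l,\qquad
\widetilde F=\sum_lP_lQ\Pi_{l+1}^\perp.
\]

\emph{Blocks near the diagonal.}
For $l\ge0$, let $B_l=(P_l+P_{l+1})Q(P_l+P_{l+1})$. It satisfies Lemma~\ref{lem:trace} in dimension at most $rk_{l+1}$, with $\sigma_*^2\le C\Lambda^2/\log k_{l+1}$. For $l\ge2$, this follows from Lemma~\ref{lem:subspace}, because the block is orthogonal to $L_{k_{l-2}}$ and $\log k_{l+1}=64\log k_{l-2}$. For $l\le1$, it follows from $\sigma_*\le1\le\Lambda$.

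Take $\theta=\Lambda^{-1}\log k_{l+1}$ and use $y_+^2\le\theta^{-2}e^{\theta y}$. For a sufficiently large absolute constant $K$, Lemma~\ref{lem:trace} gives
\[
\E\sum_j(\sigma_j(B_l)-K\Lambda)_+^2\le Cr\Lambda^2/k_{l+1}.
\]
The sums $T_{\rm e}=\sum_{l\text{ even}}B_l$ and $T_{\rm o}=\sum_{l\text{ odd}}B_l$ are block diagonal. Every matrix $Z$ satisfies
\[
\norm Z_{(r)}\le K\sqrt r\,\Lambda+\Bigl(\sum_j(\sigma_j(Z)-K\Lambda)_+^2\Bigr)^{1/2}.
\]
Summing over $l$ therefore bounds $\E\norm{T_{\rm e}}_{(r)}$ and $\E\norm{T_{\rm o}}_{(r)}$ by $C\sqrt r\,\Lambda$. Moreover, $T=T_{\rm e}+T_{\rm o}-T_0$, where $T_0=\sum_lP_lQP_l=\sum_lP_lT_{\rm e}P_l$ is an average of orthogonal conjugates of $T_{\rm e}$. Hence $\E\norm T_{(r)}\le C\sqrt r\,\Lambda$.

\emph{Blocks far from the diagonal.}
Fix a unit vector $x$. The condition $V\preceq I$ gives $\E\norm{Qx}_2^2\le1$. Applying it block by block gives the same bound for $T_{\rm e}$, $T_{\rm o}$, and $T_0$. By \eqref{eq:flag},
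\[
\E\norm{\widetilde Fx}_2^2=\sum_l\E\norm{P_lQ\Pi_{l+1}^\perp x}_2^2\le\sum_lk_l^{-2}\le1.
\]
Since $F=Q-T-\widetilde F$, the triangle inequality in $L^2$ shows that $\E F^\top F\preceq25I$.

To control the fluctuation, let $Z_l=\Pi_{l+1}^\perp Q\Pi_l$ and $\Gamma_l=\E Z_lZ_l^\top$. By \eqref{eq:flag}, $\norm{\Gamma_l}\le k_l^{-2}$ and $\tr\Gamma_l\le rk_l$. If two centered jointly Gaussian vectors have covariances $\Gamma'$ and $\Gamma''$, their inner product has variance at most $2\tr(\Gamma'\Gamma'')$. This follows from $\operatorname{Var}(g^\top Mg)\le2\norm M_F^2$. Summing over pairs of columns of $Z_l$ gives
\[
\E\norm{Z_l^\top Z_l-\E Z_l^\top Z_l}_F^2\le2\tr\Gamma_l^2\le2r/k_l.
\]
When $\max(a,b)=l$, the block $P_aF^\top FP_b$ equals $P_aZ_l^\top Z_lP_b$. Thus $\E\norm{F^\top F-\E F^\top F}_F^2\le\sum_l2r/k_l\le Cr$, and
\[
\E\norm F_{(r)}^2\le25r+\sqrt r\;\E\norm{F^\top F-\E F^\top F}_F\le Cr.
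\]
The same argument applied to $Q^\top$ bounds $\widetilde F$. This proves \eqref{eq:goal} and Theorem~\ref{thm:design}.
\end{proof}

\section{Angles and Independent Negatives}\label{app:corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:angle}]
Lemma~\ref{lem:variance}, \eqref{eq:lower}, and \eqref{eq:sym} give $v_r\le Cu_r/\vartheta\le Cn\Gau_s/\vartheta$. Theorems~\ref{thm:quarter} and~\ref{thm:design} now give the upper bound. The lower bound is immediate if $p<2r$, because every ratio is at least one. Otherwise use $\mathcal H(m,t)$ with $m=p-r$ and $t=\max\{\tan(\vartheta/2),(r/m)^{1/4}\}$. Its pairs have
$\ip XD=(1-t^2)/(1+t^2)\in[0,\cos\vartheta]$.
Letting $N\to\infty$ in Lemma~\ref{lem:pool} and using \eqref{eq:clt} yields $\Gau_d/\Gau_s\ge c/t$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:negatives}]
Let $\Sigma_x=\E XX^\top$ and $\Sigma_y=\E Y^-Y^{-\top}$. Terms linear in $Y^-$ have mean zero, so
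\begin{align*}
n^{-1}\E V&\preceq4\Sigma_x+2\Sigma_y,\\
n^{-1}\E U&\succeq\E\bigl[(\sym(XY^{-\top}))^2\bigr]
=\tfrac14(\Sigma_x+\Sigma_y+\Sigma_x\Sigma_y+\Sigma_y\Sigma_x).
\end{align*}
Let $\rho$ be the larger of the sums of the $r$ leading eigenvalues of $\Sigma_x$ and of $\Sigma_y$. Let $P$ be the corresponding eigenprojection. Both matrices have trace one, so $\rho\ge r/p$ and $n\rho\ge r\log^2(2p)\ge1$. Since $P$ commutes with one of them, $\tr(P\Sigma_x\Sigma_y)\ge0$.

The variable $Z=\tr(PU)$ therefore has mean at least $n\rho/4$. It is a sum of independent variables in $[0,4]$, so $\E Z^2\le(\E Z)^2+4\E Z\le17(\E Z)^2$. H\"older's inequality gives $\E\sqrt Z\ge c\sqrt{\E Z}$. As $u_r^2\ge Z$, \eqref{eq:lower} and \eqref{eq:sym} yield
\[
n\,\E\Rad_s\ge c\sqrt{n\rho}.
\]

Next let $P_1$ project onto the $r$ leading eigenvectors of $\E V$. Then $\tr(P_1\E V)\le6n\rho$ and $\norm{P_1^\perp(\E V)P_1^\perp}\le6n\rho/r$. The inequality $V\preceq2P_1VP_1+2P_1^\perp VP_1^\perp$ and matrix Chernoff give
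\[
\E v_r^2\le2\tr(P_1\E V)+2r\,\E\norm{P_1^\perp VP_1^\perp}
\le C(n\rho+r\log p)\le Cn\rho.
\]
Finally, $R\le2$ and $\sqrt r\log(2p/r)\le\sqrt{n\rho}$. Taking expectations in Theorem~\ref{thm:design} proves $\E\Rad_d\le C\,\E\Rad_s$.
\end{proof}

\end{document}
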